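# A Staircase of Minimax Rates for Short Panels with Subspace Interactive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression coefficient in a linear panel model with $N$ units and a fixed number $T$ of periods, where the interactive effect of each unit lies in one of $k$ unknown subspaces of dimension at most $d$. The regressors are strictly exogenous, bounded and have a joint density. The effects are bounded and may depend on the regressors in any way, and the errors are serially independent. If $k=\lceil (T/d)^a\rceil$ for a non-integer $a>0$ and $T/d$ is large enough, we prove that the minimax rate is exactly $N^{-1/(4\lfloor a\rfloor+2)}$. The lower bound holds for standard normal errors. The upper bound allows any heteroskedasticity with bounded variances and is attained without classifying the units. The rate $N^{-1/2}$ is uniformly attainable if and only if $T>2kd$. For standard normal errors, as $d$ and $T/d$ grow, the number of subspaces at which the rate falls to $N^{-1/(4m+2)}$ or slower is $(1+o(1))(T/d)^m$ for each fixed $m\ge1$.

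**Key words and phrases:** Covering design; Interactive effects; Minimax rate; Padé approximant; Short panel; Subspace clustering.

## 1. Introduction

Many panels follow a large number of individuals for only a few periods. When unobserved individual characteristics are correlated with the regressors and their influence changes over time, they are commonly modeled by interactive effects (Bai, 2009). Dividing the individuals into latent groups lets different parts of the population respond to different factors.

Grouped models have mostly been analyzed as both $N$ and $T$ increase. Bonhomme & Manresa (2015) introduced the grouped fixed-effects estimator and noted that for fixed $T$ it converges to a pseudo-true value. Ando & Bai (2016) gave each group its own factors. Chetverikov & Manresa (2022) obtained spectral estimators by imposing structure on the regressors. Duan, Gao, Qu & Ng (2019) placed the factor loadings in a union of $k$ subspaces and proposed least squares subspace clustering (LSSC). They derived its $\sqrt{NT}$ asymptotics for $T$ proportional to $N$, and reported that it also works well in simulations with $T=6$. For large panels without groups, Zhu (2019) and Armstrong, Weidner & Zeleneev (2022) studied estimation when factors may be weak.

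The available theory for fixed $T$ treats the effects as a single factor model. Ahn, Lee & Schmidt (2013) used quasi-differencing. Higgins (2021) proved $\sqrt N$-consistency for factors of any strength, under a rank condition that requires $T$ to exceed the sum of the fitted and true numbers of factors. Pooling $k$ subspaces of dimension $d$ can produce $kd$ factors, so this approach needs $T>2kd$ in the worst case. To our knowledge, neither lower bounds nor attainable rates have been established for the subspace model when $T\le2kd$.

In this paper, we determine how far the results of Duan et al. (2019) can be carried over to fixed $T$. We assume bounded, strictly exogenous regressors with a density, bounded effects and serially independent errors. Our contributions are as follows.

(i) Once $k$ exceeds a constant multiple of $(T/d)^\ell$, for an integer $\ell\ge1$, no estimator converges uniformly faster than $N^{-1/(4\ell+2)}$. This holds even if the subspaces and the normal error law are known. When $k\ge(9T)^\ell$, it also holds with strong factors in every group.

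(ii) An explicit estimator attains this rate, under unknown heteroskedasticity, until $k$ reaches a constant multiple of $(T/d)^{\ell+1}$. The constants in (i) and (ii) depend only on $\ell$. For large $T/d$, the minimax rate therefore descends through $N^{-1/2},N^{-1/6},N^{-1/10},\dots$, with transitions that each occupy a bounded range of $\log k$.

(iii) For standard normal errors and large $d$ and $T/d$, the threshold in (i) is $(T/d)^\ell$ with leading constant one.

Exponents of this form occur in finite normal mixtures, where the mixing distribution of $k$ components has minimax rate $N^{-1/(4k-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020; Doss et al., 2023). We use the moment-matching method of that literature. The new difficulty is that one fixed set of subspaces must hide a shift $X_i\beta$ that ranges over an open set of directions. As a result, $k$ in the mixture rate is replaced by roughly $\log k/\log(T/d)$.

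Section 2 describes the model and Section 3 constructs the estimators. Section 4 states the lower bounds, upper bounds and minimax rates. Section 5 evaluates them for particular panel sizes, and Section 6 lists what remains open. Complete proofs follow in the Supplementary Materials.

## 2. Model Description

The model of Duan et al. (2019) is
$$
y_{it}=x_{it}'\beta+f_{g_i,t}'\lambda_{g_i,i}+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
$$
Here $\beta\in\mathbb R^p$, the membership $g_i\in\{1,\dots,k\}$ is unobserved, and the loadings of group $j$ lie in a subspace $S_j\subset\mathbb R^r$. We treat the $T\times r$ factor matrices $F_j$ as unknown parameters. Stacking over $t$ gives
$$
y_i=X_i\beta+\eta_i+\varepsilon_i,\qquad \eta_i\in\mathcal S_{g_i},\qquad \mathcal S_j=F_jS_j\subset\mathbb R^T. \tag{1}
$$
We assume $\dim\mathcal S_j\le d$, where $1\le d<T$. Any $k$ such subspaces can be written in this form with $r=d+1$, so we work directly with (1). Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

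**Assumption A.** The units are independent and identically distributed. The matrix $X_i$ has a fixed law $\mathbb P_X$ with a Lebesgue density on $\mathbb R^{T\times p}$, and $\|X_i\|\le1$.

**Assumption B.** We have $\|\beta\|\le1$ and $\|\eta_i\|\le1$. The conditional law of $(g_i,\eta_i)$ given $X_i$ is otherwise unrestricted.

**Assumption C.** Given $(X_i,\eta_i)$, the errors $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are independent, with mean zero and variances at most one.

**Assumption D.** The vector $\varepsilon_i$ is $N(0,I_T)$ and is independent of $(X_i,g_i,\eta_i)$.

Define the minimax risk
$$
R_N^{\rm het}=\inf_{\hat\beta}\ \sup\ E\|\hat\beta-\beta\|,
$$
where the supremum runs over all subspaces and laws satisfying Assumptions A–C. Define $R_N^{\rm nor}$ in the same way with Assumption D in place of C. Then $R_N^{\rm nor}\le R_N^{\rm het}$.

All rates refer to $N\to\infty$ with $T,k,d,p$ fixed. Positive constants $c$ and $C$ may depend on these quantities, on the degrees $\ell$ and $m$ introduced below, and on $\mathbb P_X$. They never depend on $N$ or on the law within the class.

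## 3. Parameter Estimation

Let $M_j(n)=\binom{n+j-1}{j}$ be the number of monomials of degree $j$ in $n$ variables. For a matrix $A$, let $\rho_h(A)$ be its Frobenius distance from the matrices of rank at most $h$. This is the Euclidean norm of its singular values after the first $h$.

On a union of $k$ subspaces of dimension at most $d$, the vector of degree-$j$ monomials spans a space of dimension at most $kM_j(d)$. Generalized principal component analysis (Vidal, Ma & Sastry, 2005), as used in LSSC, recovers the subspaces from vanishing polynomials of degree $k$. Botosaru & Powell (2026) use vanishing polynomials to study moments of random coefficients. We need only the dimension bound, and we apply it at degrees that can be far below $k$.

### 3.1 Estimation Procedure

Fix an integer $\ell\ge0$. For $U\subset\{1,\dots,T\}$, write $z^U=\prod_{t\in U}z_t$, and let $\nu_j(z)=(z^U)_{|U|=j}$. Each period enters these products at most once, so the errors do not bias them under Assumption C. Let $\psi(X)$ be the vector of all monomials of degree at most $3\ell+1$ in the entries of $X$.

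**Step 1.** For $j=\ell+1,\dots,2\ell+1$ and a trial value $b$, form
$$
\hat A_j(b)=\frac1N\sum_{i=1}^N\nu_j(y_i-X_ib)\,\psi(X_i)'.
$$

**Step 2.** Compute $\hat Q(b)=\sum_{j=\ell+1}^{2\ell+1}\rho_{kM_j(d)}\big(\hat A_j(b)\big)$.

**Step 3.** Let $\hat\beta_\ell$ be a measurable minimizer of $\hat Q$ over $\|b\|\le1$.

The search is over the $p$ regression coefficients only. For $\ell=0$, the procedure is close to that of Higgins (2021).

### 3.2 Estimation under Normal Errors

For a multi-index $\alpha$, let $H_\alpha$ be the product Hermite polynomial, so that $EH_\alpha(z+\varepsilon)=z^\alpha$ when $\varepsilon\sim N(0,I_T)$. For an integer $m\ge1$, define
$$
\hat G(b)=\Big(\frac1N\sum_{i=1}^N H_{\alpha+\alpha'}(y_i-X_ib)\Big)_{|\alpha|=|\alpha'|=m}.
$$
Let $\tilde\beta_m$ be a measurable minimizer of $\rho_{kM_m(d)}(\hat G(b))$ over $\|b\|\le1$. Rank conditions on noise-corrected moment matrices are a standard tool for mixtures (Lindsay, 1989).

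## 4. Asymptotic Properties

### 4.1 Lower bounds

For $1\le\ell\le T$, let
$$
\mathcal Z_\ell=\big\{z\in\{-\ell,\dots,\ell\}^T:\ z\text{ has at most }\ell\text{ nonzero entries}\big\}.
$$
Let $\kappa_\ell$ be the least number of subspaces of dimension at most $d$ whose union contains $\mathcal Z_\ell$. Then $\kappa_1\le\lceil T/d\rceil$ and
$$
|\mathcal Z_\ell|\le(2\ell+1)^\ell\binom T\ell\le(9T)^\ell .
$$

**Theorem 1.** *Suppose that Assumptions A, B and D hold, and let $1\le\ell\le T$.*

*(i) If $k\ge\kappa_\ell$, then $R_N^{\rm nor}\ge cN^{-1/(4\ell+2)}$. The bound remains valid when the subspaces are known.*

*(ii) If $k\ge|\mathcal Z_\ell|$, there is an $\underline a>0$, not depending on $N$, for which the same bound holds over the following subclass: for every $j$, $P(g_i=j)\ge\underline a$ and $E(\eta_i\eta_i'\mid g_i=j)$ has $d$ eigenvalues at least $\underline a$.*

*(iii) We always have $R_N^{\rm nor}\ge cN^{-1/2}$. If $T\le2kd$, then $R_N^{\rm nor}\ge cN^{-1/4}$.*

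**Remark 1.** The case $\ell=1$ shows the mechanism. Let $Z^+$ and $Z^-$ be supported on the coordinate axes, with means $v/2$ and $-v/2$ and a common second-moment matrix $\Sigma$. Then $Z^-+v$ has mean $v/2$ and second-moment matrix $\Sigma-vv'/2-vv'/2+vv'=\Sigma$. Adjusting the weights on the axes thus hides every small shift $v$ from the first two moments. In general, Padé approximants let us hide the shift from $2\ell$ moments using vectors with only $\ell$ nonzero entries. Such sparse point sets are familiar from fully symmetric cubature (McNamee & Stenger, 1967).

**Remark 2.** Part (ii) shows that the slow rates do not require small groups or weak factors. The subspaces in that example approach one another as $N$ grows. We make no claim about classes that keep them separated.

The proof of Theorem 1 is given in Supplementary Materials S1.

### 4.2 Convergence rates of the estimators

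**Theorem 2.** *Let $\ell\ge0$ and suppose that*
$$
2k\sum_{j=\ell+1}^{2\ell+1}M_j(d)\binom{T}{2\ell+1-j}<\binom{T}{2\ell+1}. \tag{2}
$$
*Then $E\|\hat\beta_\ell-\beta\|\le CN^{-1/(4\ell+2)}$ uniformly under Assumptions A–C.*

For $\ell=0$, condition (2) is $T>2kd$, and the conclusion is a version of the known result for pooled factors. For $\ell\ge1$, the condition allows $kd$ to be much larger than $T$, so the subspaces may span all of $\mathbb R^T$.

**Theorem 3.** *Let $m\ge1$ and suppose that*
$$
kM_m(d)<M_m(T-d). \tag{3}
$$
*Then $E\|\tilde\beta_m-\beta\|\le CN^{-1/(4m)}$ uniformly under Assumptions A, B and D.*

Theorems 2 and 3 are proved in Supplementary Materials S2.

### 4.3 Minimax rates

**Theorem 4.** *The following statements hold for the risks defined in Section 2.*

*(i) Each of $R_N^{\rm nor}$ and $R_N^{\rm het}$ is of order $N^{-1/2}$ if and only if $T>2kd$. If $(k+1)d<T\le2kd$, then $R_N^{\rm nor}\asymp N^{-1/4}$.*

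*(ii) Let $\ell\ge1$. If (2) holds and $k\ge\kappa_\ell$, then*
$$
R_N^{\rm nor}\asymp R_N^{\rm het}\asymp N^{-1/(4\ell+2)}.
$$
*Both conditions hold whenever*
$$
\Big(\frac{9\ell\,T}{d}\Big)^{\ell}\le k<\Big(\frac{T}{(8\ell+4)d}\Big)^{\ell+1}. \tag{4}
$$

*(iii) Let $a>0$ be a non-integer and $k=\lceil(T/d)^a\rceil$. If $T/d$ exceeds a constant depending only on $a$, both risks are of order $N^{-1/(4\lfloor a\rfloor+2)}$.*

*(iv) For each $m\ge1$ and $\epsilon\in(0,1)$, there is a $D=D(m,\epsilon)$ such that, whenever $d\ge D$ and $T/d\ge D$,*
$$
\begin{aligned}
k\le(1-\epsilon)(T/d)^m&\ \Longrightarrow\ R_N^{\rm nor}\le CN^{-1/(4m)},\\
k\ge(1+\epsilon)(T/d)^m&\ \Longrightarrow\ R_N^{\rm nor}\ge cN^{-1/(4m+2)}.
\end{aligned}
$$

**Remark 3.** In the range of part (ii), the lower bound holds with known subspaces and a known error law, while the estimator uses neither. That knowledge therefore does not improve the worst-case rate. The obstacle is the unknown dependence of memberships and loadings on the regressors.

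The proof of Theorem 4 is given in Supplementary Materials S3.

## 5. Numerical Illustrations

The constants in (4) are conservative, and the exact conditions apply to much shorter panels. This section evaluates those conditions; it involves no simulation.

### 5.1 Setting 1

Take $T=40$ and $d=1$. Then $\kappa_1\le40$, and condition (2) with $\ell=1$ reads $82k<9880$. Theorem 4 gives the following rates.

| Number of subspaces | Minimax rate | Errors |
|---|---|---|
| $1\le k\le19$ | $N^{-1/2}$ | normal or heteroskedastic |
| $20\le k\le38$ | $N^{-1/4}$ | normal |
| $40\le k\le120$ | $N^{-1/6}$ | normal or heteroskedastic |

### 5.2 Setting 2

Take $T=6$ and $k=3$, as in the first simulation design of Duan et al. (2019). For $d=1$, Theorem 4(i) gives $R_N^{\rm nor}\asymp N^{-1/4}$. For $d=2$, we have $\kappa_1\le3$ and $3M_2(2)=9<10=M_2(4)$, so Theorems 1 and 3 give
$$
cN^{-1/6}\le R_N^{\rm nor}\le CN^{-1/8}.
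$$
These are worst-case statements for panels of these dimensions, and they do not describe the particular law simulated in that paper. They show that its good small-$T$ performance cannot be turned into a uniform $\sqrt N$ guarantee, for LSSC or for any other estimator.

## 6. Concluding Remarks

We have determined the minimax exponent for the regression coefficient when $T/d$ is large and $k$ lies between consecutive powers of $T/d$, apart from constant-factor ranges at the transitions. The lower bound comes from a moment-matching construction on sparse vectors, and a rank-based estimator attains it.

Several questions remain open. In the transition ranges we do not generally know the exact exponent. For normal errors and large $d$ and $T/d$, Theorem 4(iv) places it between $1/(4\ell+4)$ and $1/(4\ell+2)$ whenever $(1+\epsilon)(T/d)^\ell\le k\le(1-\epsilon)(T/d)^{\ell+1}$. We have not tracked how the constants $c$ and $C$ depend on $T$. Finally, Assumption C excludes lagged outcomes as regressors.

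## Supplementary Materials

We drop the unit index $i$ throughout.

### S1. Proof of Theorem 1

We use the classical diagonal Padé approximants of the exponential function (Baker & Graves-Morris, 1996, Chapter 1). For $n\ge0$, the polynomial
$$
P_n(u)=\sum_{q=0}^n\frac{(2n-q)!\,n!}{(2n)!\,q!\,(n-q)!}\,u^q
$$
satisfies $P_n(0)=1$ and
$$
e^uP_n(-u)-P_n(u)=O(u^{2n+1})\qquad(u\to0). \tag{5}
$$

**Lemma 1.** *Let $1\le\ell\le T$. There are $c_0>0$ and probability distributions $\mu_v$ on $\mathcal Z_\ell$, continuous in $v\in\mathbb R^T$ for $\|v\|\le c_0$, with the following properties. Every point has mass at least $1/(2|\mathcal Z_\ell|)$. If $Z^+\sim\mu_v$ and $Z^-\sim\mu_{-v}$, then $Z^+$ and $Z^-+v$ have the same moments of all orders up to $2\ell$.*

*Proof.* Let $\mu_0$ be uniform on $\mathcal Z_\ell$. For $Z\sim\mu_0$, put
$$
B_j(s)=\frac{E(s'Z)^{2j}}{(2j)!},\qquad s\in\mathbb R^T.
$$
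The law $\mu_0$ is invariant under a change of sign of any coordinate. Hence its moment generating function is $\sum_{j\ge0}B_j(s)$, and $B_j$ is a form of degree $j$ in $s_1^2,\dots,s_T^2$. In particular, each monomial of $B_j$ involves at most $j$ variables.

Define
$$
\Gamma_v(s)=\sum_{j=0}^{\ell}B_j(s)\,P_{\ell-j}(v's).
$$
By (5), the $j$-th term contributes $O(\|s\|^{2j+2(\ell-j)+1})$ to $e^{v's}\Gamma_{-v}(s)-\Gamma_v(s)$. Therefore
$$
e^{v's}\,\Gamma_{-v}(s)=\Gamma_v(s)+O(\|s\|^{2\ell+1}). \tag{6}
$$

Each monomial in the $j$-th term of $\Gamma_v$ has degree at most $\ell+j\le2\ell$ and involves at most $j+(\ell-j)=\ell$ variables. Let $\mathcal I$ be the set of multi-indices with $|\alpha|\le2\ell$ and at most $\ell$ nonzero entries. Then
$$
\Gamma_v(s)=\sum_{\alpha\in\mathcal I}\theta_\alpha(v)\,\frac{s^\alpha}{\alpha!}.
$$
Each $\theta_\alpha$ is a polynomial in $v$, the constant coefficient is $\theta_0(v)=1$, and $\theta_\alpha(0)$ is the corresponding moment of $\mu_0$.

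The functions $z^\alpha$, $\alpha\in\mathcal I$, are linearly independent on $\mathcal Z_\ell$. To see this, suppose that a linear combination vanishes on $\mathcal Z_\ell$, and set all but $\ell$ coordinates to zero. The result is a polynomial of degree at most $2\ell$ that vanishes on $\{-\ell,\dots,\ell\}^\ell$, so it is the zero polynomial. Every $\alpha\in\mathcal I$ survives some such restriction, so all the coefficients vanish.

It follows that the linear map $w\mapsto\big(\sum_zw(z)z^\alpha\big)_{\alpha\in\mathcal I}$ from $\mathbb R^{\mathcal Z_\ell}$ to $\mathbb R^{\mathcal I}$ has a linear right inverse $J$. Set
$$
\mu_v=\mu_0+J\big(\theta(v)-\theta(0)\big).
$$
These weights sum to one. By continuity, they are all at least $1/(2|\mathcal Z_\ell|)$ when $\|v\|\le c_0$, for some $c_0>0$.

The moments of $\mu_v$ indexed by $\mathcal I$ equal $\theta_\alpha(v)$. Its other moments of order at most $2\ell$ are zero, because those monomials vanish on $\mathcal Z_\ell$. Thus $\mu_v$ has moment generating function $\Gamma_v(s)+O(\|s\|^{2\ell+1})$, and (6) completes the proof. ∎

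The next bound is standard; compare Wu & Yang (2020).

**Lemma 2.** *Let $\zeta_0,\zeta_1$ be random vectors in $\mathbb R^T$, of norm at most $K$, whose moments of order less than $L$ agree. Let $\varepsilon\sim N(0,I_T)$ be independent of them. For $0<\delta\le1$, the Kullback–Leibler divergence between the laws of $\delta\zeta_0+\varepsilon$ and $\delta\zeta_1+\varepsilon$ is at most $C\delta^{2L}$, where $C$ depends only on $T,K,L$.*

*Proof.* Relative to the standard normal density $\varphi$, the two densities are
$$
h_e(\delta,y)=E\exp\big(\delta\zeta_e'y-\delta^2\|\zeta_e\|^2/2\big),\qquad e=0,1.
$$
The $n$-th derivative in $\delta$ at zero is the expectation of a polynomial of degree $n$ in $\zeta_e$. These derivatives therefore agree for $n<L$. On $[0,1]$, the $L$-th derivatives are bounded by $C(1+\|y\|)^Le^{K\|y\|}$, and $h_1\ge e^{-K\|y\|-K^2/2}$. By Taylor's theorem, the chi-square divergence satisfies
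$$
\int\frac{(h_0-h_1)^2}{h_1}\,\varphi\le C\delta^{2L}\int(1+\|y\|)^{2L}e^{3K\|y\|}\varphi(y)\,dy\le C\delta^{2L}.
$$
The chi-square divergence dominates the Kullback–Leibler divergence. ∎

*Proof of Theorem 1.* In each part we construct two laws, indexed by $0$ and $1$. Their regression coefficients differ by a fixed multiple of $\delta$, and their divergence for one unit is at most $C\delta^{2L}$.

Take $\delta=c_1N^{-1/(2L)}$, with $c_1$ small enough that Assumption B holds and the divergence for $N$ units is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. For any estimator, the sum of its two risks is at least the distance between the two coefficients times one minus the total variation distance. The minimax risk is therefore at least $cN^{-1/(2L)}$.

Let $x$ be the first column of $X$, so that $\|x\|\le1$. Under law 0 we always take $\beta=0$. Under law 1, only the first coordinate $\beta_1$ is nonzero.

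(i) Choose $k$ subspaces whose union contains $\mathcal Z_\ell$, and use them under both laws. Put $v=c_0x$ and $\eta=\delta Z$. Given $X$, let $Z\sim\mu_v$ under law 0. Under law 1, let $Z\sim\mu_{-v}$ and $\beta_1=\delta c_0$. Conditionally on $X$, the outcome is $\delta Z^++\varepsilon$ under law 0 and $\delta(Z^-+v)+\varepsilon$ under law 1. Lemmas 1 and 2 apply with $L=2\ell+1$, uniformly in $X$.

(ii) Let $F$ be a $T\times d$ matrix with orthonormal columns. Put $w=1/(4\sqrt d)$, and let $\xi$ be uniform on $[w,2w]^d$ and independent of $X$. Set $v=c_0wx/\xi_1$, so that $\|v\|\le c_0$. Given $(X,\xi)$, let $Z\sim\mu_v$ under law 0. Under law 1, let $Z\sim\mu_{-v}$ and $\beta_1=\delta c_0w$.

Use $Z$ as the group label. Let $F_z$ be $F$ with $\delta z$ added to its first column, and set
$$
\eta=F_Z\,\xi=F\xi+\delta\xi_1Z.
$$
Since $\|F\xi\|\le1/2$, Assumption B holds for small $\delta$. Given $(X,\xi)$, the vector $y-F\xi$ is $\delta\xi_1Z^++\varepsilon$ under law 0 and $\delta\xi_1(Z^-+v)+\varepsilon$ under law 1. Revealing $\xi$ cannot decrease the divergence, so Lemmas 1 and 2 again apply with $L=2\ell+1$.

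Under either law, each label has conditional probability at least $1/(2|\mathcal Z_\ell|)$ given $(X,\xi)$. Hence
$$
E(\xi\xi'\mid Z=z)\succeq\frac{E(\xi\xi')}{2|\mathcal Z_\ell|}\succeq\frac{w^2}{24|\mathcal Z_\ell|}I_d.
$$
For small $\delta$, all singular values of $F_z$ are at least $1/2$. This gives the required bounds on the group probabilities and eigenvalues. If $k>|\mathcal Z_\ell|$, split one group at random into $k-|\mathcal Z_\ell|+1$ equally likely groups with the same subspace.

(iii) For the first bound, take $\eta=0$ under both laws and $\beta_1=\delta$ under law 1, and apply Lemma 2 with $L=1$.

Now suppose $T\le2kd$. Partition the periods into sets $I_0$ and $I_1$, each of size at most $kd$. The coordinate axes indexed by either set can be covered by $k$ subspaces of dimension at most $d$. Let $\tau$ be an independent uniformly chosen period, and let $e_t$ be the $t$-th unit vector. Take
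$$
\eta=\delta Tx_\tau e_\tau\mathbf 1\{\tau\in I_0\}\ \text{ under law 0},\qquad
\eta=-\delta Tx_\tau e_\tau\mathbf 1\{\tau\in I_1\}\ \text{ under law 1},
$$
with $\beta_1=\delta$ under law 1. Under both laws,
$$
E(X\beta+\eta\mid X)=\delta\sum_{t\in I_0}x_te_t.
$$
Lemma 2 applies with $L=2$. ∎

### S2. Proofs of Theorems 2 and 3

We use two elementary facts about $\rho_h$. It is 1-Lipschitz. Also, if $W$ is spanned by the leading $h$ left singular vectors of $A$, or is the whole column space when the rank is smaller, then
$$
\|q'A\|\le\|q\|\,\rho_h(A)\qquad\text{for all }q\perp W. \tag{7}
$$

For either estimator, let $\hat Q$ be its criterion. Let $Q$ be the same criterion with the sample matrices replaced by their expectations.

**Lemma 3.** *Under the assumptions of the corresponding theorem, suppose that $Q(\beta)=0$ and $Q(b)\ge c\|b-\beta\|^L$ for all $\|b\|\le1$. Then a minimizer $\hat b$ of $\hat Q$ satisfies $E\|\hat b-\beta\|\le CN^{-1/(2L)}$.*

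*Proof.* Each entry of the sample matrices is a polynomial in $b$ of bounded degree. Its coefficients are averages of i.i.d. variables with uniformly bounded second moments. For $\hat G$, this follows from normality. For $\hat A_j$, it follows from Assumption C, which gives $E\{(y^U)^2\mid X,\eta\}\le5^{|U|}$.

By the Lipschitz property, $\Delta=\sup_{\|b\|\le1}|\hat Q(b)-Q(b)|$ satisfies $E\Delta\le CN^{-1/2}$. Moreover,
$$
c\|\hat b-\beta\|^L\le Q(\hat b)\le\hat Q(\hat b)+\Delta\le\hat Q(\beta)+\Delta\le2\Delta.
$$
Jensen's inequality gives the result. ∎

In both proofs below, for $b\ne\beta$ we write
$$
\beta-b=\delta\omega,\qquad\|\omega\|=1,\qquad0<\delta\le2,\qquad v=\delta X\omega.
$$
By Assumption A, $X\omega$ has a density on $\mathbb R^T$ for every unit vector $\omega$.

*Proof of Theorem 2.* Put $L=2\ell+1$. Assumption C gives
$$
A_j(b):=E\hat A_j(b)=E\{\nu_j(\eta+v)\,\psi(X)'\}.
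$$
Let $V_j$ be the span of $\nu_j(z)$ over $z\in\mathcal S_1\cup\dots\cup\mathcal S_k$. On each subspace, $\nu_j(z)$ is a linear function of the degree-$j$ monomials in at most $d$ coordinates. Hence $\dim V_j\le kM_j(d)$. The columns of $A_j(\beta)$ lie in $V_j$, so $Q(\beta)=0$.

Fix $b\ne\beta$. Let $W_j$ be the subspace in (7) for the matrix $A_j(b)$, with $h=kM_j(d)$.

Consider multilinear forms $\Phi(z)=\phi'\nu_L(z)$. For $|U|\le\ell$, let $\partial_U$ denote differentiation once in each variable of $U$, and write
$$
\partial_U\Phi(z)=q_U'\,\nu_{L-|U|}(z).
$$
The vector $q_U$ is linear in $\phi$, and $\|q_U\|\le\|\phi\|$. Impose the conditions
$$
q_U\perp V_{L-|U|}+W_{L-|U|}\qquad\text{for all }|U|\le\ell. \tag{8}
$$
The number of linear equations in (8) is at most the left side of (2), and the number of unknowns is $\binom TL$. We can therefore choose a solution with $\|\phi\|=1$.

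Let $f(\tau)=\Phi(\eta+\tau v)$. This polynomial has degree at most $L$, and its coefficient of $\tau^L$ is $\Phi(v)$. Since $\Phi$ is multilinear,
$$
\frac{f^{(n)}(\tau)}{n!}=\sum_{|U|=n}v^U\,\partial_U\Phi(\eta+\tau v).
$$
By (8), $\partial_U\Phi(\eta)=0$ for $|U|\le\ell$. Thus $f$ vanishes to order at least $\ell+1$ at zero.

Consequently, $\tau^{-\ell-1}f(\tau)$ is a polynomial of degree at most $\ell$ whose coefficient of $\tau^\ell$ is $\Phi(v)$. This number is also the coefficient of $(\tau-1)^\ell$ in its expansion about one. Using $\tau^{-\ell-1}=\sum_{n\ge0}(-1)^n\binom{\ell+n}{\ell}(\tau-1)^n$, we obtain the two-point Hermite interpolation identity
$$
\Phi(v)=\sum_{|U|\le\ell}\gamma_{|U|}\,v^U\,\partial_U\Phi(\eta+v),\qquad\gamma_n=(-1)^{\ell-n}\binom{2\ell-n}{\ell}. \tag{9}
$$

The polynomial $\Phi(X\omega)(X\omega)^U$ has degree at most $3\ell+1$ in the entries of $X$. It therefore equals $\psi(X)'w_U$, with $\|w_U\|\le C$ uniformly over unit vectors $\phi$ and $\omega$. Multiply (9) by $\Phi(X\omega)$ and take expectations:
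$$
\delta^L\,E\,\Phi(X\omega)^2=\sum_{|U|\le\ell}\gamma_{|U|}\,\delta^{|U|}\,q_U'\,A_{L-|U|}(b)\,w_U.
$$
By (7), (8) and $\delta\le2$, the right side is at most $CQ(b)$.

The function $(\phi,\omega)\mapsto E\,\Phi(X\omega)^2$ is continuous on a product of unit spheres. It is positive there because $X\omega$ has a density, so it is bounded below by some $c>0$. Hence $Q(b)\ge c\delta^L$, and Lemma 3 applies. ∎

*Proof of Theorem 3.* Let $\chi(z)=(z^\alpha)_{|\alpha|=m}$ and $h=kM_m(d)$. Under Assumption D,
$$
G(b):=E\hat G(b)=E\{\chi(\eta+v)\chi(\eta+v)'\}.
$$
As in the previous proof, $G(\beta)$ has rank at most $h$, so $Q(\beta)=0$.

Fix $b\ne\beta$, and let $W$ be the subspace in (7) for $G(b)$. For each $j$, choose $T-d$ linearly independent linear functions that vanish on $\mathcal S_j$. The forms of degree $m$ in these functions make up a space of dimension $M_m(T-d)$, which exceeds $h$ by (3). One of them, $\Phi_j(z)=q_j'\chi(z)$, therefore has $\|q_j\|=1$ and $q_j\perp W$.

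If $\eta\in\mathcal S_j$, then $\Phi_j(\eta+v)=\Phi_j(v)$. It follows from (7) that
$$
kQ(b)\ge\sum_{j=1}^kq_j'G(b)q_j=E\sum_{j=1}^k\Phi_j(\eta+v)^2\ge\delta^{2m}\,E\min_{j}\Phi_j(X\omega)^2.
$$
The last expectation is continuous in the unit vectors $(q_1,\dots,q_k,\omega)$. It is positive because the zero sets of the $\Phi_j$ have Lebesgue measure zero. By compactness, it is at least some $c>0$. Lemma 3 applies with $L=2m$. ∎

### S3. Proof of Theorem 4

(i) Combine Theorem 1(iii), Theorem 2 with $\ell=0$, and Theorem 3 with $m=1$. For $m=1$, condition (3) is $(k+1)d<T$.

(ii) The first assertion follows from Theorems 1(i) and 2. Now assume (4) and put $L=2\ell+1$. The two inequalities in (4) together imply $T/d>(9\ell)^\ell(4L)^{\ell+1}$, so $T\ge L^2$.

We first show that $k\ge\kappa_\ell$. If $d<\ell$, use one line for each point of $\mathcal Z_\ell$. This gives $\kappa_\ell\le(9T)^\ell\le(9\ell T/d)^\ell$.

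If $d\ge\ell$, divide the periods into blocks of size at most $\lfloor d/\ell\rfloor$. Since $\lfloor d/\ell\rfloor\ge d/(2\ell)$, at most $3\ell T/d$ blocks are needed. Every set of $\ell$ periods lies in a union of at most $\ell$ blocks, and such a union indexes a coordinate subspace of dimension at most $d$. Hence $\kappa_\ell\le(3\ell T/d)^\ell$.

We next verify (2). Put $u=Ld/T$. The upper bound in (4) says that $k(4u)^{\ell+1}<1$, and in particular $u<1$. For $j\le L$, we have $M_j(d)\le(Ld)^j/j!$. Also $\sum_{j>\ell}\binom Lj=4^\ell$. The left side of (2) is therefore at most
$$
2k\,\frac{T^L}{L!}\sum_{j=\ell+1}^{L}\binom Lju^j\le2k\,\frac{T^L}{L!}\,4^\ell u^{\ell+1}<\frac{T^L}{2\,L!}.
$$
Since $T\ge L^2$,
$$
\binom TL\ge\frac{T^L}{L!}\Big(1-\frac{L(L-1)}{2T}\Big)\ge\frac{T^L}{2\,L!}.
$$
This proves (2).

(iii) Let $\ell=\lfloor a\rfloor$, so that $\ell<a<\ell+1$. For large $T/d$, we have $2kd<T$ if $\ell=0$, and (4) holds if $\ell\ge1$. Apply part (i) or part (ii).

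(iv) We have
$$
\frac{M_m(T-d)}{M_m(d)}\ge\Big(\frac Td\Big)^m\Big(\frac{1-d/T}{1+m/d}\Big)^m.
$$
The right side exceeds $(1-\epsilon)(T/d)^m$ when $D$ is large. The first implication then follows from Theorem 3.

For the second, we use the theorem of Rödl (1985). For fixed $s>m$, as $n\to\infty$, there is a family of $(1+o(1))\binom nm/\binom sm$ subsets of size $s$ of an $n$-element set such that every subset of size $m$ is contained in one of them.

Choose $s>m$ so that
$$
\frac{s^m}{s(s-1)\cdots(s-m+1)}<1+\frac\epsilon2.
$$
Divide the periods into $n=\lceil T/\lfloor d/s\rfloor\rceil$ blocks of size at most $\lfloor d/s\rfloor$. As $d$ and $T/d$ tend to infinity, $n=(1+o(1))\,sT/d\to\infty$.

Apply Rödl's theorem to the set of blocks. Each member of the resulting family indexes a coordinate subspace of dimension at most $d$, and these subspaces together contain $\mathcal Z_m$. Thus
$$
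\kappa_m\le(1+o(1))(1+\epsilon/2)(T/d)^m\le(1+\epsilon)(T/d)^m
$$
when $D$ is large. Theorem 1(i) completes the proof. ∎

## References

Ahn, S. C., Lee, Y. H. & Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics*, 174, 1–14.

Ando, T. & Bai, J. (2016). Panel data models with grouped factor structure under unknown group membership. *Journal of Applied Econometrics*, 31, 163–191.

Armstrong, T. B., Weidner, M. & Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica*, 77, 1229–1279.

Baker, G. A. & Graves-Morris, P. (1996). *Padé Approximants*, 2nd ed. Cambridge University Press.

Bonhomme, S. & Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83, 1147–1184.

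Botosaru, I. & Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Chetverikov, D. & Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Doss, N., Wu, Y., Yang, P. & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51, 62–95.

Duan, J., Gao, W., Qu, H. & Ng, H. K. T. (2019). Subspace clustering for panel data with interactive effects. arXiv:1909.09928.

Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46, 2844–2870.

Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects. arXiv:2110.05579.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, 17, 722–740.

McNamee, J. & Stenger, F. (1967). Construction of fully symmetric numerical integration formulas. *Numerische Mathematik*, 10, 327–344.

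Rödl, V. (1985). On a packing and covering problem. *European Journal of Combinatorics*, 6, 69–78.

Vidal, R., Ma, Y. & Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 1945–1959.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 1981–2007.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
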